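# Near-optimal cell decomposition and faster linear optimization for max-min fuzzy relational equalities that generalize the vertex cover problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a linear function subject to the $n$ equations $\max_j\min\{a_{ij},x_i,x_j\}=b_i$. Ghodousian and Mollakazemiha wrote the feasible set as a union of closed cells, of which there can be $2^{\Theta(n\log n)}$, and optimized by enumerating them. It is proved here that $2^{p-1}(5/2)^q$ cells suffice, where $p$ and $q$ count the rows with $a_{ii}=b_i$ and $a_{ii}<b_i$. For $p\ge q+2$ this bound is optimal within a factor of two, even if arbitrary convex sets replace the cells. In terms of $n$ alone, the worst case lies between $2.47^{n-5}$ and $2.5^n$. A global optimum is found with $O^*(3^{n/2})$ operations. The problem is also reduced, for every $\varepsilon>0$, to $2^{\varepsilon n}$ weighted vertex cover problems with $O(n)$ vertices. With the recent 3-SAT algorithms, this gives subexponential time for polynomially bounded data.

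## 1. Introduction

Fuzzy relational equations (FRE) go back to Sanchez [15]. In their classical max-min form they read

$$\max_j\min\{a_{ij},x_j\}=b_i\quad\text{for all } i,\qquad x\in[0,1]^n. \tag{1}$$

A consistent system of this kind has one maximum solution and finitely many minimal ones. Its solution set is therefore a finite union of closed cells $[l,u]=\{x:l\le x\le u\}$. How many cells are needed is an old question. Czogała, Drewniak and Pedrycz [5] conjectured that an $n\times n$ system has fewer than $2^n$ minimal solutions. Rote [14] disproved this and obtained upper bounds by network flow methods.

Fang and Li [6] minimized a linear function over (1) by branch and bound, and Chang and Shieh [2] gave further reduction rules. Freson, De Baets and De Meyer [7] extended the problem to bipolar equations, for which Li and Jin [11] proved that consistency is NP-complete.

Ghodousian and Mollakazemiha [8] introduced a different extension, which contains the minimum vertex cover problem:

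$$\min\ c^Tx\quad\text{subject to}\quad A\otimes x=b,\quad x\in[0,1]^n. \tag{2}$$

Here $A\in[0,1]^{n\times n}$, $b\in[0,1]^n$, $c\in\mathbb R^n$, and the constraints are

$$\max_{j\in I}\min\{a_{ij},x_i,x_j\}=b_i,\qquad i\in I=\{1,\dots,n\}. \tag{3}$$

As in [8], let $S(A,b)$ be the feasible set, and put $J_i=\{j:a_{ij}\ge b_i\}$ and $J_i^1=\{j:a_{ij}>b_i\}$. Let $I_1,I_2,I_3$ consist of the rows with $a_{ii}>b_i$, $a_{ii}=b_i$ and $a_{ii}<b_i$, respectively. Put $p=|I_2|$ and $q=|I_3|$. The main results of [8], Theorems 2 and 4 there, express $S(A,b)$ as a union of

$$2^{p+q}\prod_{i\in I_3}|J_i| \tag{4}$$

cells and find an optimum by examining them. Even after the seven simplification rules of [8], there can be $\lfloor n/2\rfloor!$ distinct nonempty cells (Remark 1). To our knowledge, no better bound for this system has appeared.

In this paper, **every factor $|J_i|$ in (4) is replaced by the constant $5/4$, and this constant is shown to be best possible** (Theorems 1 and 2). Optimization can be done faster than listing the cells: $O^*(3^{n/2})$ operations suffice for arbitrary real data (Theorem 4). Here $O^*$ omits factors polynomial in $n$.

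Recent preprints [4,12] give subexponential algorithms for 3-SAT, and hence for vertex cover; see [10]. They do not apply directly to (2), since each variable can have about $n$ relevant values. Theorem 5 supplies the missing reduction. Only Corollary 2 depends on those preprints.

Section 2 decomposes the feasible set and proves the lower bounds. Section 3 gives two rules that make the system sparse. Section 4 contains the optimization algorithm, and Section 5 the reduction to vertex cover. An example is worked out in Section 6.

## 2. Feasible solutions set of the problem

### 2.1. Decomposition into cells

We first put the constraints in a triangular form.

**Definition 1.** An index $i$ is *fixed* if some $j\in J_i^1$ satisfies $j=i$ or $b_j>b_i$. Let $V$ be the set of the other indices. Renumber rows and columns simultaneously so that $V=\{1,\dots,v\}$ and $b_1\le\dots\le b_v$.

Let $G$ be the graph on $V$ in which distinct $i,j$ are adjacent if $a_{ij}>b_i$ or $a_{ji}>b_j$. Let $K_i$ be the set of neighbours $j<i$ of $i$. Finally, put

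$$Q=\{i\in I: b_j<b_i\text{ for all }j\in J_i\},\qquad L_i=J_i\cap V\quad(i\in Q).$$

By definition, $V\subseteq I_2\cup I_3$ and $Q\subseteq V\cap I_3$. Thus $v\le p+q$ and $|Q|\le q$.

**Lemma 1.** A vector $x\in[0,1]^n$ is feasible if and only if $x\ge b$, $x_i=b_i$ for each fixed $i$, and the following conditions hold:

- $C_i$, for $i\in V$: either $x_i\le b_i$, or $x_j\le b_i$ for all $j\in K_i$.
- $D_i$, for $i\in Q$: $x_j\ge b_i$ for some $j\in L_i$.

**Proof.** The left side of (3) is at least $b_i$ exactly when $x_i\ge b_i$ and $x_j\ge b_i$ for some $j\in J_i$. It is at most $b_i$ exactly when $\min\{x_i,x_j\}\le b_i$ for all $j\in J_i^1$. So we may assume $x\ge b$.

For fixed $i$, the upper inequality is equivalent to $x_i=b_i$. Assume this too. Let $i\in V$ and $j\in J_i^1$, so that $j\ne i$ and $b_j\le b_i$. If $j$ is fixed, then $\min\{x_i,x_j\}\le b_i$ is automatic. If $j\in V$, then $ij$ is an edge and $b_i=b_{\max\{i,j\}}$. Hence the remaining upper inequalities together are the conditions $C_i$.

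The lower inequality is automatic for $i\notin Q$. For $i\in Q$ no fixed index can supply it, so it becomes $D_i$. ∎

If $v=0$, then $S(A,b)=\{b\}$. The constructions below assume $v\ge1$.

**Definition 2.** Call $C_i$ a *conflict* and $D_i$ a *demand*. Both have *level* $b_i$. List the $h=v+|Q|$ conditions as $\Gamma_1,\dots,\Gamma_h$ by nondecreasing level. Within one level, put the demands first and then the conflicts by increasing index.

Let $t_k$ be the level of $\Gamma_k$, and let $W_k$ be its set $K_i$ or $L_i$. Let $R_k$ be the set of $i$ such that $C_i$ is among $\Gamma_1,\dots,\Gamma_k$. A number $\xi$ *passes* a demand $\Gamma_k$ if $\xi\ge t_k$, and passes a conflict $\Gamma_k$ if $\xi>t_k$.

The chosen order has three immediate properties.

- **(P1)** A number that passes $\Gamma_k$ passes all earlier conditions.
- **(P2)** $W_k\subseteq R_{k-1}$.
- **(P3)** $D_i$ precedes $C_i$, and $\Gamma_h=C_v$.

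Treating rows in order of their right-hand sides is a standard device for (1). We combine it with the two types of maximal solution of a single equation found in [8].

**Definition 3.** We build a tree with stages $h,h-1,\dots,0$. A node of stage $k$ carries a triple $(l,u,M)$, where $M\subseteq R_k$ is its set of *marked* indices. The root has stage $h$, $l=b$ and $M=\varnothing$, with $u_i=1$ for $i\in V$ and $u_i=b_i$ otherwise.

*Marking* a triple at $\Gamma_k$ means the following. If $M\cap W_k\ne\varnothing$, return the triple unchanged. Otherwise return one triple for each $j\in W_k$, obtained by adding $j$ to $M$ and replacing $l_j$ by $\max\{l_j,t_k\}$.

If $\Gamma_k$ is a demand, the children of a node of stage $k$ are obtained by marking it. If $\Gamma_k=C_i$, there are two types of children.

1. If $i\notin M$, replace $u_i$ by $\min\{u_i,b_i\}$ and then mark.
2. If $M\cap W_k=\varnothing$, there is one child in which $u_j$ is replaced by $\min\{u_j,b_i\}$ for all $j\in W_k$, and $M$ by $M\setminus\{i\}$.

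**Lemma 2.** $S(A,b)$ is the union of the cells $[l,u]$ of stage $0$.

**Proof.** Levels do not increase along a path from the root. Hence every triple returned by marking at $\Gamma_k$ has $l_j\ge t_k$ for some $j\in W_k$. So all points in the cell of a child satisfy $\Gamma_k$ when it is a demand. They do so by construction when it is a conflict. Since cells shrink along a path, Lemma 1 shows that all cells of stage $0$ lie in $S(A,b)$.

Conversely, let $x$ be feasible. We descend from the root so that, at stage $k$, we have $x\in[l,u]$ and each $x_j$ with $j\in M$ passes $\Gamma_1,\dots,\Gamma_k$.

Suppose first that $x_j$ passes $\Gamma_k$ for some $j\in W_k$. This is always so for a demand. If $\Gamma_k=C_i$, it forces $x_i=b_i$, so $i\notin M$ and type 1 is available. In either case take a child obtained by marking, using this $j$ if a choice is needed. By (P1), the invariant is preserved.

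Otherwise $\Gamma_k$ is a conflict and $x_j\le t_k$ for all $j\in W_k$. Then $M\cap W_k=\varnothing$, and we take the child of type 2. ∎

A node may have many children. To bound the size of the tree, we count nodes according to where their marks lie.

**Lemma 3.** For $Z\subseteq R_k$, let $\nu_k(Z)$ be the number of nodes of stage $k$ with $M\subseteq Z$. Put $\theta_s=2$ if $\Gamma_s$ is a conflict and $\theta_s=5/4$ if it is a demand. Then, for $0\le k<h$,

$$\nu_k(Z)\le 2^{|Z|}\prod_{k<s<h}\theta_s .$$

**Proof.** The children of the root have pairwise different marked sets, which proves the case $k=h-1$. Assume the bound at stage $k\ge1$, and write $\Theta$ for its product. Let $Z\subseteq R_{k-1}$ and $e=|Z\cap W_k|$.

Among the nodes with $M\subseteq Z$, exactly $\nu_k(Z\setminus W_k)$ have no mark in $W_k$. Marking one of these produces $e$ triples with all marks in $Z$. Marking one of the others produces one such triple. The total is

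$$\mu=\nu_k(Z)+(e-1)\,\nu_k(Z\setminus W_k).$$

If $e=0$, then $\mu=0$. If $e\ge1$, the induction hypothesis applies to both terms. In both cases,

$$\mu\le\Theta\,2^{|Z|}\bigl(1+(e-1)2^{-e}\bigr).$$

For a demand, $\nu_{k-1}(Z)=\mu$. The claim follows because $(e-1)2^{-e}\le1/4$ for all integers $e\ge0$.

For a conflict $C_i$ we have $i\notin Z$, so type 1 contributes $\mu$. Type 2 contributes $\nu_k((Z\setminus W_k)\cup\{i\})\le\Theta\,2^{|Z|-e+1}$. Therefore

$$\nu_{k-1}(Z)\le\Theta\,2^{|Z|}\bigl(1+(e+1)2^{-e}\bigr)\le 2\Theta\,2^{|Z|}.\qquad ∎$$

**Theorem 1.** If $p+q\ge1$, then $S(A,b)$ is a union of at most

$$2^{p+q-1}\left(\tfrac54\right)^q=2^{p-1}\left(\tfrac52\right)^q$$

closed cells. They can be listed with $O^*(2^p(5/2)^q)$ operations in polynomial space. In particular, fewer than $2.5^n$ cells always suffice.

**Proof.** The case $v=0$ is trivial. Otherwise, for $k<h$, there are $v-1-|R_k|$ conflicts $\Gamma_s$ with $k<s<h$. Lemma 3 with $Z=R_k$ shows that stage $k$ has at most $2^{v-1}(5/4)^{|Q|}$ nodes. Now use $v\le p+q$, $|Q|\le q$ and Lemma 2. The tree has depth at most $2n$, and a depth-first search lists the cells. ∎

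**Remark 1.** Take $b_i=i/(n+1)$, $a_{11}=b_1$, $a_{ij}=b_i$ for $j<i$, and all other entries zero. In [8], choosing the maximal solution of type 2 in every row gives the upper corner $(1,\dots,1)$. Every choice of columns $\underline e(i)<i$ for $i\ge2$ then gives a nonempty cell. The rules of [8] discard only empty cells, so all of these remain. Different bijections from the last $\lfloor n/2\rfloor$ rows to the first $\lfloor n/2\rfloor$ columns give different lower corners. Thus that decomposition has at least $\lfloor n/2\rfloor!$ distinct cells.

### 2.2. Sharpness of the bound

Let $\kappa(A,b)$ be the least number of convex sets, of any shape, whose union is $S(A,b)$.

**Definition 4.** Let $1\le r\le n$, let $0\in\Delta\subseteq\{0,\dots,r-1\}$, and let $T\subseteq\{r+1,\dots,n-r+1\}$. Congruences are taken modulo $r$. Put $b_t=t/(n+1)$ and

$$a_{tj}=\begin{cases}1& j<t\text{ and } j\equiv t,\\ b_t& t\in T,\ j<t\text{ and } j\equiv t+\delta\text{ for some }\delta\in\Delta\setminus\{0\},\\ b_t& t\notin T\text{ and } j=t,\\ 0&\text{otherwise.}\end{cases}$$

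For this system $I_3=T$, $I_2=I\setminus T$, and no index is fixed. For $r<s\le n$ define the convex function $m_s(x)=\max\{x_j:j<s,\ j\equiv s\}$. By Lemma 1, $x\in[0,1]^n$ is feasible exactly when $x\ge b$ and

$$\min\{x_t,m_t(x)\}\le b_t\quad(t>r),\qquad \max_{s\in t+\Delta}m_s(x)\ge b_t\quad(t\in T). \tag{5}$$

A *history* is a sequence of choices made in the following steps $t=n,n-1,\dots,r+1$. Choose $\sigma_t\in\{0,1\}$ and set $y_t=\sigma_t$. If now $t\in T$ and $y_s=0$ for all $s\in t+\Delta$, make a *repair*: choose one $s\in t+\Delta$, change $y_s$ to $1$, and record $\tau(s)=t$.

**Lemma 4.** For this system, $\kappa(A,b)$ is at least the number of histories.

**Proof.** We assign a feasible point to each history, and show that the segment joining any two of these points leaves $S(A,b)$.

Put $\sigma_1=\dots=\sigma_r=0$ and $\eta=1/(2n+2)$. If $\sigma_j=1$, set $x_j=b_j$. If $\sigma_j=0$, let $j^+$ be the least $s>j$ with $s\equiv j$ such that $s>n$ or $\sigma_s=0$. Set $x_j=b_{\tau(j^+)}$ if $\tau(j^+)$ is defined, and $x_j=b_{j^+-r}+\eta$ otherwise. Since $s-r<\tau(s)\le s$, every $j$ with $\sigma_j=0$ satisfies

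$$b_j\le b_{j^+-r}<x_j<1,\qquad\text{and}\qquad x_j\le b_{j^+}\ \text{ if }j^+\le n.$$

Given $r<s\le n$, let $j$ be the largest index with $j<s$, $j\equiv s$ and $\sigma_j=0$. Then $x_j>b_{s-r}$, while every other coordinate occurring in $m_s$ is at most $b_{s-r}$. Hence $m_s(x)=x_j$, and

$$m_s(x)\ \begin{cases}>b_s&\text{if }\sigma_s=1,\\ =b_{\tau(s)}&\text{if }\tau(s)\text{ is defined},\\ =b_{s-r}+\eta&\text{otherwise.}\end{cases} \tag{6}$$

Thus $\sigma_t=0$ implies $m_t(x)\le b_t$, and the first part of (5) holds. For $t\in T$ and $s\in t+\Delta$, (6) shows that $m_s(x)\ge b_t$ exactly when $y_s=1$ at the end of step $t$. This gives the second part, so $x$ is feasible.

Let $x,x'$ come from different histories. Suppose first that $\sigma\neq\sigma'$, say $\sigma_t=1$ and $\sigma'_t=0$. Then $m_t(x)>b_t$ and $x_t=b_t<x'_t$. A point $z\ne x$ of the segment sufficiently close to $x$ has $z_t>b_t$ and $m_t(z)>b_t$, and is infeasible.

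If $\sigma=\sigma'$, consider the first step $t$ at which the histories differ. They repair different bits at this step. So for each $s\in t+\Delta$, both $m_s(x)$ and $m_s(x')$ are at most $b_t$, and at least one is smaller. By convexity, the midpoint violates the second part of (5). ∎

**Theorem 2.**

**(a)** For all $q\ge0$ and $p\ge q+2$, some system with these parameters has $\kappa(A,b)\ge2^{p-2}(5/2)^q$. This is one half of the bound in Theorem 1.

**(b)** For $q=0$ and every $p\ge1$, the bound in Theorem 1 is attained.

**(c)** For every $n\ge7$, some system of order $n$ has $\kappa(A,b)\ge2.47^{\,n-5}$.

**Proof.** **(a)** Take $n=p+q$, $r=2$, $\Delta=\{0,1\}$ and $T=\{3,5,\dots,2q+1\}$. The pairs $\{t,t+1\}$ with $t\in T$ are disjoint. Each admits three choices without a repair and two with one. There are $n-2-2q$ other bits, so there are $5^q2^{n-2-2q}=2^{p-2}(5/2)^q$ histories.

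**(b)** Take $n=p$, $r=1$ and $T=\varnothing$. There are $2^{p-1}$ histories.

**(c)** Take $r=4$, $\Delta=\{0,2,3\}$ and $T=\{5,\dots,n-3\}$. Let $N$ count the partial histories at the end of step $t$. A subscript restricts the count to those in which $(y_t,y_{t+1},y_{t+2})$ matches the given pattern, where $*$ is arbitrary.

A step $t-1\in T$ needs a repair exactly when $\sigma_{t-1}=y_{t+1}=y_{t+2}=0$. The counts after this step are therefore

$$\begin{aligned}N'&=2N+2N_{*00}, & N'_{0**}&=N+N_{*00}, & N'_{*00}&=2N_{00*}+N_{000},\\ N'_{00*}&=N_{0**}+N_{000}, & N'_{000}&=N_{00*}.\end{aligned}$$

In each formula, the first term counts the matching extensions before the repair. An extension that needs a repair is then replaced by one history for each of $y_{t-1},y_{t+1},y_{t+2}$ that the new pattern leaves arbitrary.

At the end of step $n-2$ we have $N=8$, and the vector $(N_{0**},N_{*00},N_{00*},N_{000})$ is $(4,2,2,1)$. The relation $N=2N_{0**}$ persists. Hence each of the remaining $n-7$ steps applies to this vector the monotone linear map

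$$\Phi(z_1,z_2,z_3,z_4)=(2z_1+z_2,\ 2z_3+z_4,\ z_1+z_4,\ z_3).$$

Let $\lambda=2.47$ and $z=(\lambda^2-1,\ 2+1/\lambda,\ \lambda,\ 1)$. Then $\Phi z\ge\lambda z$. Indeed, the last three coordinates are equal, and for the first we have $(\lambda-2)(\lambda^2-1)<2.4<2+1/\lambda$. Also $(4,2,2,1)\ge\frac34z$. The number of histories is thus at least $\frac32(\lambda^2-1)\lambda^{n-7}\ge\lambda^{n-5}$. ∎

## 3. Simplification rules

This section splits the feasible set into few pieces, in each of which every variable occurs in few conditions. The trade-off is modelled on Schuler's width reduction for CNF formulas [16]; see also [1,10]. Here it is applied to the ordered occurrences of one real variable.

**Definition 5.** A *subsystem* consists of bounds $l\le x\le u$ with $l\ge b$, together with a sublist of $\Gamma_1,\dots,\Gamma_h$ in which each $W_k$ may be replaced by a subset, called its *current set*. By Lemma 1, the full list with the bounds of the root describes $S(A,b)$.

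Fix an integer $d\ge2$. Suppose that $j$ lies in the current sets of at least $d$ conditions, and let $\Gamma_k$ be the $d$-th of these in list order. We form two new subsystems.

**Rule 1.** Replace $l_j$ by $\max\{l_j,t_k\}$ and delete the first $d$ of these conditions. For each deleted conflict $C_i$, replace $u_i$ by $\min\{u_i,b_i\}$.

**Rule 2.** Replace $u_j$ by $\min\{u_j,t_k\}$ and remove $j$ from the current set of every $\Gamma_s$ with $s\ge k$.

**Lemma 5.** The solution set of the subsystem is the union of the solution sets produced by Rules 1 and 2.

**Proof.** The new bounds in Rule 1 imply all deleted conditions. In Rule 2, removing $j$ from a demand strengthens it. Removing $j$ from a conflict $\Gamma_s$ is harmless, because $x_j\le t_k\le t_s$. So neither rule creates new solutions.

Let $x$ be an old solution. If $x_j$ passes $\Gamma_k$, then by (P1) it passes all conditions deleted by Rule 1. Thus $x_i\le b_i$ for each deleted $C_i$, and $x$ survives Rule 1. Otherwise $x_j\le t_k$, and $x_j$ passes no $\Gamma_s$ with $s\ge k$. Then $x$ survives Rule 2. ∎

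**Theorem 3.** For every $d\ge2$, $S(A,b)$ is the union of the solution sets of at most

$$\binom{n+\lfloor2n/d\rfloor}{n}=2^{O(n\log d/d)} \tag{7}$$

subsystems, in each of which every index lies in fewer than $d$ current sets. They can be listed with polynomially many operations per subsystem.

**Proof.** Branch by the two rules as long as possible. Rule 1 deletes $d$ of at most $2n$ conditions, so it occurs at most $\lfloor2n/d\rfloor$ times on a path. Rule 2 leaves $j$ in $d-1$ sets, so it occurs at most $n$ times.

Extend the word of rules of each leaf to a word with exactly these numbers of occurrences. No leaf word is a prefix of another, so the extended words are distinct. This proves (7). ∎

## 4. Optimal solution of the problem

By Theorem 2(c), listing convex pieces takes at least $2.47^{n-5}$ steps in the worst case. To do better, we follow the level sets of an optimal solution.

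**Definition 6.** A *schedule* is a sequence $X_0=\varnothing,X_1,\dots,X_h$ of independent sets of $G$ such that:

- if $\Gamma_k=C_i$, then $X_k\subseteq X_{k-1}\cup\{i\}$;
- if $\Gamma_k$ is a demand, then $X_k\subseteq X_{k-1}$ and $X_{k-1}\cap W_k\ne\varnothing$.

Put $t_{h+1}=1$. The *vector* and the *cost* of a schedule are

$$x_j=b_j+\sum_{k:\,j\in X_k}(t_{k+1}-t_k),\qquad c^Tx=c^Tb+\sum_{k=1}^h(t_{k+1}-t_k)\sum_{j\in X_k}c_j. \tag{8}$$

**Lemma 6.** The vector of every schedule is feasible. If $S(A,b)\ne\varnothing$, some optimal solution is the vector of a schedule.

**Proof.** The positions $k$ with $j\in X_k$ form an interval that is empty or starts at the position of $C_j$. Hence $b_j\le x_j\le1$. Moreover, for $j\in R_k$, we have $x_j\ge t_{k+1}$ if $j\in X_k$, and $x_j\le t_k$ otherwise. The first inequality gives the demands. If $\Gamma_k=C_i$, independence gives $i\notin X_k$ or $X_k\cap K_i=\varnothing$, so the second inequality gives $C_i$. Thus $x$ is feasible by Lemma 1.

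By Lemma 2, some optimal $x$ is a vertex of a cell of the tree. So $x_j\in\{b_1,\dots,b_v,1\}$ for $j\in V$. Put

$$X_k=\{j\in R_k:x_j\text{ passes }\Gamma_k\}.$$

If $X_k$ contained adjacent indices $j<i$, then both $x_j$ and $x_i$ would pass $C_i$, which is impossible. The other requirements for a schedule follow from (P1), (P2) and the demands.

If $x_j=b_j$, then $j$ lies in no $X_k$. Otherwise $x_j$ passes $C_j$. Then either the first condition it fails has level $x_j$, or it fails none and equals $1$. In all cases (8) returns $x_j$. ∎

**Definition 7.** Let $V^+=\{j\in V:c_j\ge0\}$ and $V^-=V\setminus V^+$. The *moves* from a set $X$ at $\Gamma_k$ are:

- **(a)** if $\Gamma_k$ is a demand and $X\cap W_k\neq\varnothing$, to $X$, or to $X\setminus\{j\}$ for one $j\in V^+$;
- **(b)** if $\Gamma_k=C_i$, to $(X\setminus K_i)\cup\{i\}$;
- **(c)** if $\Gamma_k=C_i$, to $X$, provided that $i\in V^+$ or $X\cap K_i\ne\varnothing$.

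A sequence $X_0=\varnothing,\dots,X_k$ is *tight* if it is formed by such moves and

$$|X_s\cap V^+|\le v-|R_s|\qquad(s\le k). \tag{9}$$

Let $\mathcal F_k$ be the family of last sets $X_k$ of tight sequences.

Moves preserve independence, so a tight sequence that reaches position $h$ is a schedule.

**Lemma 7.** If $S(A,b)\ne\varnothing$, some schedule of minimum cost is tight.

**Proof.** Among the schedules of minimum cost, choose one that minimizes $\sum_k(|X_k\cap V^+|-|X_k\cap V^-|)$. Adding an element of $V^-$ to a single $X_k$, or deleting an element of $V^+$ from it, lowers this sum without raising the cost. So neither change can produce a schedule. This has two consequences.

1. If $j\in V^-\setminus X_k$, and either $j\in X_{k-1}$ or $\Gamma_k=C_j$, then $j$ has a neighbour in $X_k$.
2. If $X_k$ is the last set containing $j\in V^+$, then $k<h$, $\Gamma_{k+1}$ is a demand, and $X_k\cap W_{k+1}=\{j\}$.

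Since $X_{k-1}$ is independent, an element of $V^-$ leaves only when a neighbour enters. Elements of $V^+$ leave only at demands, one at a time. An index $i\in V^-$ fails to enter only if a neighbour is present. Hence every transition is a move.

Finally, the elements of $X_s\cap V^+$ leave at distinct later demands. By (P3), these demands belong to indices in $V\setminus R_s$. This gives (9). ∎

It remains to bound $|\mathcal F_k|$. For a graph $H$, write $N_H(Y)$ for the set of vertices having a neighbour in $Y$.

**Lemma 8.** Let $H$ have $m$ vertices, let $s\ge0$ be an integer, and put $\gamma=(1+\sqrt3)/2$. Call an independent set $Z$ *$s$-good* if $|Y|\le|N_H(Y)|+s$ for all $Y\subseteq Z$. There are at most $3^{m/2}\gamma^s$ such sets.

**Proof.** We use induction on $m$. Suppose that a vertex $w$ has degree $e\ge3$. An $s$-good set avoiding $w$ is $(s+1)$-good in $H-w$. If an $s$-good set $Z$ contains $w$, apply the defining inequality to the sets $Y\cup\{w\}$. It shows that $Z\setminus\{w\}$ is $(s+e-1)$-good after $w$ and its neighbours are deleted. The total is thus at most $3^{m/2}\gamma^s$ times

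$$\frac{\gamma}{\sqrt3}+\frac{\gamma^{e-1}}{3^{(e+1)/2}}\le\frac{\gamma}{\sqrt3}+\frac{\gamma^2}{9}<0.789+0.208<1.$$

Now suppose that all degrees are at most two, and that $m_0$ vertices are isolated. An $s$-good set contains at most $s$ of these, which leaves

$$\sum_{j\le s}\binom{m_0}{j}\le\gamma^s(1+1/\gamma)^{m_0}=\gamma^s3^{m_0/2}$$

choices. The other vertices can be partitioned into paths with two or three vertices. These have $3$ and $5<3^{3/2}$ independent sets, respectively. Multiplying the bounds proves the claim. ∎

A family $\mathcal F$ *shatters* $Z$ if every subset of $Z$ equals $X\cap Z$ for some $X\in\mathcal F$. We use Pajor's form [13] of the Sauer–Shelah lemma: a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.

**Lemma 9.** $|\mathcal F_k|\le3^{v/2}$ for every $k$.

**Proof.** Let $\mathcal F_k$ shatter $Z$, and put $s=v-|R_k|$. Some member of $\mathcal F_k$ contains $Z$. Hence $Z$ is an independent subset of $R_k$, and $|Z\cap V^+|\le s$ by (9).

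For each $z\in Z\cap V^-$, choose a tight sequence with $X_k\cap Z=Z\setminus\{z\}$. In it, either $z$ failed to enter by move (c) because a neighbour was present, or it was removed by move (b) when a neighbour entered. Call this neighbour $f(z)$. In both cases $f(z)\in X_\ell$ for some $\ell\le k$ at or after the position of $C_z$.

Every $z'\in Z$ with $z'<z$ lies in $X_k$ in this sequence, and therefore also in $X_\ell$. Since $X_\ell$ is independent, $z'$ is not adjacent to $f(z)$. Thus $z$ is the smallest neighbour of $f(z)$ in $Z$, and $f$ is injective.

It follows that $Z$ is $s$-good in the subgraph induced by $R_k$. Pajor's lemma and Lemma 8 give $|\mathcal F_k|\le3^{|R_k|/2}\gamma^s\le3^{v/2}$. ∎

**Algorithm 1** (solution of Problem (2)).

1. Compute the sets of Definition 1. If $v=0$, return $b$. Otherwise form the list $\Gamma_1,\dots,\Gamma_h$.
2. Put $\mathcal F_0=\{\varnothing\}$ and $g_0(\varnothing)=c^Tb$.
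3. For $k=1,\dots,h$, generate $\mathcal F_k$ by applying all moves to $\mathcal F_{k-1}$ and discarding the sets that violate (9). For $X'\in\mathcal F_k$, store the following value and a minimizing $X$:
$$g_k(X')=(t_{k+1}-t_k)\sum_{j\in X'}c_j+\min\{g_{k-1}(X):X\in\mathcal F_{k-1}\text{ moves to }X'\}.$$
4. If $\mathcal F_h=\varnothing$, report infeasibility. Otherwise trace back from a minimizer of $g_h$ and return the vector (8).

**Theorem 4.** For arbitrary real data, Algorithm 1 finds a global optimum of Problem (2), or detects infeasibility, with $O^*(3^{(p+q)/2})$ operations. In particular, $O(1.733^n)$ operations suffice.

**Proof.** The algorithm finds a cheapest tight schedule if one exists, so it is correct by Lemmas 6 and 7. There are at most $2n$ stages. Each holds at most $3^{v/2}$ sets by Lemma 9, and each set has at most $n+1$ moves. Duplicates are merged by sorting. ∎

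## 5. Reduction of Problem (2) to the minimum vertex cover problem

Section 5 of [8] obtains vertex cover from Problem (2) by taking $b=0$ and an adjacency matrix $A$. Positive vertex weights $w$ correspond to $c=-w$. We now give a reduction in the opposite direction. Its last step is the usual construction with one clique per choice, which goes back to Karp [9].

**Theorem 5.** For every $d\ge2$, Problem (2) reduces to $2^{O(n\log d/d)}$ minimum weight vertex cover problems, each with at most $2dn$ vertices. The reduction uses polynomially many operations per problem.

**Proof.** Consider a subsystem from Theorem 3, and discard it unless $l\le u$. Let $\Lambda_j$ consist of $l_j$, $u_j$, and those levels in $[l_j,u_j]$ that belong to conditions whose current set contains $j$. Then $|\Lambda_j|\le d+1$.

Every inequality involving $x_j$ is weak. Since $b_j\le l_j$, its threshold lies in $\Lambda_j$ or outside $(l_j,u_j)$. So a coordinate strictly between consecutive members of $\Lambda_j$ can be moved to either of them without losing feasibility, and one of the two does not increase the cost. It therefore suffices to optimize over $\prod_j\Lambda_j$.

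Build a graph as follows.

- For each $j\in I$, take a clique with vertices $(j,\xi)$, $\xi\in\Lambda_j$.
- For each remaining demand $D_i$, take a clique with one vertex $[i,j]$ for each $j$ in its current set. Join $[i,j]$ to $(j,\xi)$ whenever $\xi<b_i$.
- For each remaining conflict $C_i$ and each $j$ in its current set, join $(i,\xi)$ to $(j,\xi')$ whenever $\xi,\xi'>b_i$.

There are at most $(d+1)n+(d-1)n=2dn$ vertices. A vector $x\in\prod_j\Lambda_j$ solves the subsystem exactly when the vertices $(j,x_j)$ extend to an independent set meeting every listed clique.

Put $B=1+2\|c\|_1$. Give $(j,\xi)$ the weight $B-c_j\xi$ and give $[i,j]$ the weight $B$. An independent set of size $k$ has weight within $\|c\|_1$ of $kB$, so a heaviest one has maximum size. If it misses a listed clique, the subsystem is infeasible. Otherwise it encodes an optimum of the subsystem. Heaviest independent sets are the complements of lightest vertex covers, and the best solution over all subsystems solves Problem (2). ∎

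Taking $d$ to be a large constant, and using the embedding of [8] for the converse, gives the following.

**Corollary 1.** For rational data, and up to factors polynomial in the input length, Problem (2) is solvable in time $2^{\varepsilon n}$ for every $\varepsilon>0$ if and only if the same holds for minimum weight vertex cover on $n$ vertices.

The next corollary uses [12, Theorem 1.1], in the form quoted in [3, Lemma 3.2]. For fixed $K\ge2$, the satisfying assignments of a $K$-CNF formula with $N\ge20$ variables can be counted deterministically in time $2^{O(N\log\log N/\sqrt{\log N})}$ times a polynomial in the numbers of variables and clauses.

**Corollary 2.** Let $A$ be rational. Suppose that the $c_j$ are integers with $|c_j|\le n^{O(1)}$, and that the $b_i$ have a common denominator of size $n^{O(1)}$. Then Problem (2) can be solved deterministically in time

$$2^{O\left(n\log\log n/(\log n)^{1/4}\right)}$$

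times a polynomial in the input length.

**Proof.** After scaling, each graph in Theorem 5 has $m$ vertices, with $n\le m\le2dn$, and integer weights at most $m^{O(1)}$.

It is known that a sum with such weights can be compared with a threshold by a Boolean circuit of size $O(m)$; cf. [3, Appendix A]. For completeness, write the weights with $O(1)$ digits in a base of order $\sqrt m$. For each digit position and digit value, count the selected vertices having that digit, using a balanced tree of binary adders. This takes $O(m)$ gates in total. Combining the $O(\sqrt m)$ counts and making the comparison takes $O(\sqrt m\log^2m)$ more.

With one variable per vertex and per gate, the existence of a cover of weight at most a given number becomes a 3-CNF formula with $O(dn)$ variables. Binary search, followed by fixing the variables one at a time, finds a lightest cover with polynomially many calls to the counting algorithm. The total exponent is

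$$O\!\left(\frac{n\log d}{d}+\frac{dn\log\log n}{\sqrt{\log n}}\right).$$

Choose $d=2+\lfloor(\log n)^{1/4}\rfloor$. ∎

## 6. Numerical example

**Example 1.** Let

$$A=\begin{bmatrix}0.2&0&0&0\\0&0.4&0&0\\1&0.6&0&0\\0&1&0&0.8\end{bmatrix},\qquad b^T=(0.2,\,0.4,\,0.6,\,0.8),\qquad c^T=(1,1,-1,-1).$$

Here $p=3$ and $q=1$, and (4) equals $32$. No index is fixed. We have $K_1=K_2=\varnothing$, $K_3=\{1\}$, $K_4=\{2\}$, $Q=\{3\}$ and $L_3=\{1,2\}$.

The tree treats $C_4,C_3,D_3,C_2,C_1$ in this order. The first two conditions produce four nodes. Only the node obtained by using type 2 twice has no mark, and it splits at $D_3$. The resulting cells are as follows.

| Types at $C_4,C_3$ | Cell | Minimum of $c^Tx$ |
|---|---|---|
| 1, 1 | $[0.6,1]\times[0.8,1]\times\{0.6\}\times\{0.8\}$ | $0$ |
| 1, 2 | $[0.2,0.6]\times[0.8,1]\times[0.6,1]\times\{0.8\}$ | $-0.8$ |
| 2, 1 | $[0.6,1]\times[0.4,0.8]\times\{0.6\}\times[0.8,1]$ | $-0.6$ |
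| 2, 2 | $\{0.6\}\times[0.4,0.8]\times[0.6,1]\times[0.8,1]$ | $-1$ |
| 2, 2 | $[0.2,0.6]\times[0.6,0.8]\times[0.6,1]\times[0.8,1]$ | $-1.2$ |

The optimum is $x^*=(0.2,0.6,1,1)$. This is the system of Theorem 2(a) with $p=3$ and $q=1$, so its feasible set is not a union of fewer than five convex sets.

## 7. Conclusion

The feasible set of Problem (2) is a union of at most $2^{p-1}(5/2)^q$ closed cells. This bound is exact for $q=0$ and optimal within a factor of two for $p\ge q+2$. An optimum can be found with $O^*(3^{n/2})$ operations, which is exponentially fewer than the number of convex pieces needed in the worst case. With respect to subexponential solvability, the problem is equivalent to weighted vertex cover. When only $n$ is prescribed, the worst-case growth rate of the number of cells lies between $2.47$ and $2.5$; its exact value is not determined here.
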